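# The Whitney Hexarotor: A Servo-Free Omnidirectional MAV Concept without Internal Forces or Singular Attitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an omnidirectional multirotor model whose only actuators are six fixed-pitch propellers. An ideal passive linkage keeps the propellers parallel and lets thrust differences steer their common axis. The 6×6 allocation matrix is invertible in every configuration, and the vehicle hovers at every pose with six equal vertical thrusts. Away from free fall, a dynamic feedback linearizes the system exactly, with the pose as output. One coordinate is left unregulated: the spin angle of an axisymmetric carrier on a viscous ball joint, which does not enter the dynamics. Every hover is locally exponentially stabilizable, and is reachable from every state with thrusts arbitrarily close to their hovering value. We also prove a converse. Every six-input holonomic design with parallel propellers whose tilting kinematics and allocation are nowhere singular has no servomotor, and its propeller heights form a Whitney sphere up to regular homotopy and reflection.

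## I. Introduction

A standard Multirotor Aerial Vehicle (MAV) wastes no thrust, because its propellers are parallel. It cannot, however, choose its attitude independently of its motion. Designs that remove this restriction usually pay with opposing thrusts, extra actuators, or singular attitudes.

*Research Problems and Related Work.* Ali, Sablé, Gabellieri and Franchi [1] ask for a vehicle with four properties: six inputs, an equilibrium at every pose, no internal forces at those equilibria, and stabilizability. Their PenduMAV has three propellers on passive pendula and a fourth tilted by two servomotors. It leaves two questions open.

First, are the servomotors needed? A design with six passively tilting propellers is considered in [1] and discarded, because its planar analogue has a rank-deficient allocation at every hover [2].

Second, can the pose be decoupled at every attitude? The controller of [1] inverts a decoupling matrix. That matrix is singular when the axis of the active propeller lines up with its first servo axis, since this servo then leaves the wrench unchanged.

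*State of the Art.* A rigid omnidirectional vehicle with unidirectional propellers needs at least seven of them [3]. Rigid omnidirectional designs, including those with reversible propellers [4], produce internal forces. The tiltrotor of [5] is more efficient, but it is overactuated and needs singularity handling. In [6], two servomotors tilt four parallel propellers through a limited range.

Driving passive joints by thrust differences is an established idea [7]–[10]. The vehicle of [8] reaches unrestricted attitudes by mounting whole quadrotors on gimbals. The closest design to ours is that of Liu et al. [10]. It has two counter-rotating triples of propellers on universal joints and no servomotors, but its tilt is limited to 20°. We know of no earlier design in which six thrusts alone give nonsingular control at all attitudes without internal forces.

**Table I. Nomenclature**

| Symbol | Description |
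|---|---|
| $p,\ R,\ \omega$ | Base position, attitude and angular velocity, in the world frame |
| $a,\ n=R^Ta$ | Common thrust direction in the world and base frames |
| $P=I-nn^T$ | Projection onto $n^\perp=T_nS^2$ |
| $\omega_c,\ \sigma=a\cdot\omega_c$ | Carrier angular velocity and spin rate |
| $X_i(n),\ y_i=RX_i$ | Position of motor $i$ relative to $p$, in the base and world frames |
| $f_i,\ k_i$ | Thrust and signed drag-to-thrust ratio of propeller $i$ |
| $M,\ g,\ e_3$ | Total mass, gravitational acceleration, and $(0,0,1)^T$ |

*Contributions.* Both questions are answered by one design, under the idealizations listed in Sec. II-B.

1. **Input-dimension property.** The inputs are six thrusts, and the allocation determinant is bounded away from zero (Theorem 1).
2. **Equilibria and internal-force properties.** Every pose is a hover with equal thrusts. Internal forces vanish along every motion with nonnegative thrusts (Proposition 1).
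3. **Stabilizability property.** With the carrier's spin angle omitted, the system is dynamically feedback linearizable wherever the total thrust is positive (Theorem 2). Local exponential tracking and global reachability of hovers follow, within thrust limits (Proposition 2).
4. **Classification.** Among the parallel designs of Definition 2, we characterize the singularity-free ones with six inputs. None has a servomotor, and none has all its propellers on fixed pivots (Theorem 3).

The dynamic extension adapts the classical one for quadrotors [11]. The Whitney sphere and the classification of immersed spheres are due to Whitney [12] and Smale [13]. Topological arguments for kinematic singularities appear in Gottlieb [14]. All proofs are in the Appendix.

## II. Proposed Design and Dynamical Model

### A. Motivations Behind the Design

A propeller centered on a fixed pivot does no work when it tilts, so its thrust cannot drive the tilt. If tilting also moves the motor along its own axis, the thrust does work and can replace a servomotor. Six thrusts could then set the total thrust, three torques, and two tilting forces.

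The difficulty is to do this for all $n\in S^2$. By the hairy ball theorem, no fixed pair of inputs can span the tilting forces everywhere. The same holds for the two torques perpendicular to $n$. However, the bundle $TS^2\oplus TS^2$ is trivial. Four inputs can therefore serve both purposes, provided that their roles change with $n$.

The hairy ball theorem also prevents the attitude of a motor casing relative to the base from being a continuous function of $n$. We therefore leave the casings free to spin about the thrust axis, and transmit the drag torque through viscous friction.

### B. Mechanical Design

A *carrier* is attached to the *base* by a ball joint at their common center of mass $p$. Six motors are coupled to the carrier by slides that permit translation but no relative rotation. Thus all propellers have the same direction $a$.

For $j=1,2,3$, let

$$u_j=\left(\cos\tfrac{2\pi j}{3},\ \sin\tfrac{2\pi j}{3},\ 0\right)^T,\qquad v_j=e_3\times u_j .$$

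Fix $\ell,k>0$. The motor positions and drag ratios are

$$
\begin{aligned}
X_j(n)&=\ell\,[\,u_j+(v_j\cdot n)\,n\,], & k_j&=k,\\
X_{j+3}(n)&=\ell\,[\,(u_j\cdot n)\,e_3-2n_3v_j\,], & k_{j+3}&=-k.
\end{aligned}\tag{1}
$$

Standard machine elements impose these holonomic constraints.

- **Motors 1–3.** A stalk along the motor axis slides through a sleeve that swivels about the base point $\ell u_j$. Two plates normal to the stalk hold between them a ball fixed at the base point $\ell(u_j+v_j)$. The sleeve determines $PX_j$, and the plates determine $n\cdot X_j$.
- **Motors 4–6.** The motor sits in a ball joint on a two-axis slide of the base. Both slide displacements are linear in $n$. They are taken from a pin on the carrier axis by Scotch yokes, racks and pinions.

The model makes the following assumptions.

- The linkage is massless and frictionless. Collisions and wake interactions are not modeled.
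- The base has a positive definite inertia matrix $J$. Each motor has mass $m\ge0$, centered at $X_i$.
- The central inertias of the carrier and the casings add up to $\operatorname{diag}(I_t,I_t,I_a)$, with symmetry axis $a$ and $I_t,I_a>0$.
- The central ball joint applies the torque $-\mu(\omega_c-\omega)$ to the carrier and its opposite to the base, with $\mu>0$.
- As in [1], thrusts are direct inputs and propeller angular momentum is neglected. Propeller $i$ applies the force $f_ia$ at the motor center and the torque $k_if_ia$.

### C. Equations of Motion

Define the lever arm and the tilting gain of motor $i$ by

$$\xi_i=PX_i,\qquad \vartheta_i=P\,(DX_i)^Tn,$$

where $DX_i$ is the Jacobian of $X_i$. The *allocation map* $A(n):\mathbb R^6\to\mathbb R^2\times n^\perp\times n^\perp$ is

$$A(n)f=(F,\kappa,L,\Gamma):=\sum_{i=1}^6 f_i\,(1,\ k_i,\ \xi_i,\ \vartheta_i).\tag{2}$$

The propellers produce the total force $Fa$, the total torque $R(L\times n)+\kappa a$, and the generalized force $\Gamma$ on $n$.

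Let $h=RJR^T\omega+m\sum_i y_i\times\dot y_i+I_t\,a\times\dot a$. Appendix A derives

$$M\ddot p=Fa-Mge_3,\tag{3a}$$

$$\dot h+I_a\sigma\dot a=R(L\times n)+\mu(\sigma-a\cdot\omega)\,a,\tag{3b}$$

$$P\Big[R^T(I_t\ddot a+I_a\sigma\,\dot a\times a)+m\sum_i(DX_i)^TR^T\ddot y_i\Big]+\mu\dot n=\Gamma,\tag{3c}$$

$$I_a\dot\sigma=\kappa-\mu(\sigma-a\cdot\omega).\tag{3d}$$

The carrier's spin angle, like the rotation angle of a propeller, does not appear. Throughout, the *state* is the 17-dimensional variable

$$x=(p,\dot p,R,\omega,a,\dot a,\sigma).$$

It contains the spin rate but not the spin angle.

Put $\alpha=\sum_{j=1}^3f_ju_j$ and $\beta=\sum_{j=1}^3f_{j+3}u_j$, both in the plane $e_3^\perp$. Then $(F,\kappa,\alpha,\beta)$ are linear coordinates on the inputs:

$$f_j=\frac{F+\kappa/k}{6}+\frac23\,\alpha\cdot u_j,\qquad f_{j+3}=\frac{F-\kappa/k}{6}+\frac23\,\beta\cdot u_j.\tag{4}$$

**Theorem 1 (Singularity-free allocation).** *For the design (1), the pair $(L,\Gamma)$ depends only on $(n,\alpha,\beta)$. In any orthonormal basis of $n^\perp$,*

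$$|\det A(n)|=\tfrac{27}{2}\,k\ell^4\,\big[\,n_3^4+2(1-n_3^2)^2\,\big]\ \ge\ 9k\ell^4\qquad\text{for all } n\in S^2.$$

*In particular, $(\alpha,\beta)\mapsto(L,\Gamma)$ is an isomorphism for every $n$.*

*Proof.* See Appendix B.

## III. Equilibria and Internal Forces

**Definition 1.** The *internal force* of thrusts $f_i$ with unit directions $a_i$ is $\sum_i|f_i|-\big|\sum_if_ia_i\big|$.

At an equilibrium this is the excess of total thrust over weight, as in [1]. It is also defined during maneuvers.

**Proposition 1 (Equilibria and static loads).** *System (3) has the following properties.*

1. *For every pose there is exactly one equilibrium with nonnegative thrusts. It has $a=e_3$, $\sigma=0$ and $f_i=Mg/6$.*
2. *With nonnegative thrusts, the internal force is zero in every state.*
3. *Let a constant force $F_e$ at $p$ and a constant torque $\tau_e$ act on the base. Suppose that $b=Mge_3-F_e\neq0$ and that, with $a=b/|b|$,*
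$$\frac{|a\cdot\tau_e|}{k}+\frac{20\,|a\times\tau_e|}{\ell}<|b|.$$
*Then constant positive thrusts can hold the base at rest at any pose. The carrier spins at the constant rate $\sigma=-a\cdot\tau_e/\mu$.*

*Proof.* See Appendix C.

**Remark 1.** Suppose that propeller power is proportional to $|f_i|^{3/2}$, as in [1]. Any hovering vehicle of mass $M$ has $\sum|f_i|\ge Mg$. With six identical propellers, convexity gives $\sum|f_i|^{3/2}\ge6(Mg/6)^{3/2}$. The proposed design attains this bound at every pose.

**Remark 2.** Replacing $X_i$ by $X_i+t_in$, with constants satisfying $\sum t_i=0$, changes neither $\xi_i$ nor $\vartheta_i$. Such offsets can keep the six propeller disks in separate planes without affecting the results.

## IV. Stabilization of the Equilibria

Add the seven controller states $(F,\dot F,\ddot F,\alpha,\beta)$. The extended state and the new input are

$$\bar x=(x,F,\dot F,\ddot F,\alpha,\beta),\qquad w=(F^{(3)},\dot\alpha,\dot\beta,\kappa)\in\mathbb R^6.\tag{5}$$

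The thrusts are recovered from (4). Write $b=M(\ddot p+ge_3)$, so that $b=0$ means free fall. The next theorem places no limits on individual thrusts. Proposition 2 imposes them.

**Theorem 2 (Exact linearization, inner loop).** *For system (3) extended by (5):*

1. *The map*
$$\Phi:\bar x\mapsto z=(p,\dot p,\ddot p,p^{(3)},p^{(4)},R,\omega,\dot\omega)$$
*is a diffeomorphism from $\{F>0\}$ onto $\{b\ne0\}$.*
2. *On $\{F>0\}$ one has $(p^{(5)},\ddot\omega)=E(\bar x)+D(\bar x)w$, with $E,D$ smooth and $D$ invertible. The feedback $w=D^{-1}(v-E)$ gives $(p^{(5)},\ddot\omega)=v$ and leaves no zero dynamics in $\bar x$.*
3. *Every smooth pose trajectory with $b\neq0$ corresponds to exactly one state and input trajectory with $F>0$. Its thrusts are given by a smooth function*
$$f=\Psi(R,b,\dot b,\ddot b,b^{(3)},\omega,\dot\omega,\ddot\omega).\tag{6}$$

*Proof.* See Appendix D.

Thus the full pose is a flat output, and no attitude is singular.

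Given a reference $(p_d,R_d)$, let $\gamma$ be the Gibbs vector of $R_d^TR$: the rotation axis multiplied by the tangent of half the angle. It maps rotations of angle less than $\pi$ diffeomorphically onto $\mathbb R^3$. For $\lambda>0$, choose $v$ so that

$$\Big(\frac d{dt}+\lambda\Big)^5(p-p_d)=0,\qquad\Big(\frac d{dt}+\lambda\Big)^3\gamma=0.\tag{7}$$

**Proposition 2 (Tracking and reachability, outer loop).** *Fix any limits $0\le f_{\min}<Mg/6<f_{\max}$.*

1. *Let a smooth reference have $b_d\ne0$ and bounded $\ddot p_d,\dots,p_d^{(5)},\omega_d,\dot\omega_d,\ddot\omega_d$. Suppose that its thrusts (6) stay in a compact subset of $(f_{\min},f_{\max})$. For sufficiently small initial errors in $z$, the controller (7) tracks it exponentially with all thrusts inside the limits.*
2. *Every hover is locally exponentially stabilized, within the limits, by smooth time-invariant dynamic feedback.*
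3. *Every state can be steered to every hover in finite time by piecewise smooth thrusts inside the limits.*

*Proof.* See Appendix E.

## V. Classification of Six-Input Parallel Designs

We now show that the main features of (1) are forced within the following class.

**Definition 2.** A *parallel design* with $N$ propellers and $N_s$ servomotors consists of drag ratios $k_i$, a compact connected *shape manifold* $\mathcal S$ without boundary, and smooth maps

$$n:\mathcal S\to S^2,\qquad X_i:\mathcal S\to\mathbb R^3,\qquad\varphi_j:\mathcal S\to S^1.$$

These give the common thrust direction, the motor positions and the servo angles. A free spin about $n$, on which none of these maps depends, is not counted in $\mathcal S$. With servo torques $\tau_j$, the allocation map at $q\in\mathcal S$ is

$$A_q(f,\tau)=\Big(\sum f_i,\ \sum k_if_i,\ \sum f_iPX_i,\ \sum f_i\,n\cdot dX_i+\sum\tau_j\,d\varphi_j\Big),$$

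with values in $\mathbb R^2\times n^\perp\times T_q^*\mathcal S$. The design is *singularity-free* if $dn_q$ and $A_q$ are onto for every $q$.

The first condition excludes gimbal lock. The second says that the inputs directly set the total thrust, the total torque and every shape force. The definition does not cover rolling drives, whose motor angles are not functions of the shape.

Let $W=\{\delta\in\mathbb R^N:\sum\delta_i=\sum k_i\delta_i=0\}$. The *height map* $H:\mathcal S\to W$ is the orthogonal projection of $(n\cdot X_i)_{i=1}^N$ onto $W$. It records the heights of the motors along the thrust axis. For (1),

$$H_j=\ell\,(u_j+v_j)\cdot n,\qquad H_{j+3}=\ell\,n_3\,(u_j-2v_j)\cdot n.$$

Up to a linear isomorphism, this is the *Whitney sphere*

$$n\mapsto(n_1,\ n_2,\ n_1n_3,\ n_2n_3),\tag{8}$$

an immersed sphere in $\mathbb R^4$ with one double point.

**Theorem 3 (Classification).** *A singularity-free parallel design has $N+N_s\ge6$. If $N+N_s=6$, then:*

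1. *The map $n$ is a diffeomorphism, $N_s=0$ and $\dim W=4$.*
2. *The height map is an immersion with normal Euler number $\pm2$. It is therefore regularly homotopic to (8) or to its mirror image.*
3. *The $X_i$ are not all affine functions of $n$. Hence fixed pivots never suffice, and the degree two in (1) is the lowest possible.*

*Conversely, let $k_1,\dots,k_6$ be nonzero with sum zero. Every smooth immersion $S^2\to W$ with normal Euler number $\pm2$ is the height map of a singularity-free design with six propellers, no servomotors and $\sum X_i=0$.*

*Proof.* See Appendix F.

## VI. Conclusion

In the model of Sec. II, six thrusts provide the four properties sought in [1], together with exact decoupling at every attitude. Among singularity-free parallel designs with six inputs, passive tilting is the only possibility.

The costs are a passive linkage and an unregulated spin angle. No simulation or experiment is reported here. A collision-free layout, and the effects of link mass and dry friction, remain to be studied.

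## Appendix

### A. Derivation of the Dynamical Model

Since $\sum u_j=\sum v_j=0$, we have $\sum X_i=0$ and $\sum DX_i=0$. Hence $p$ is the center of mass of the whole vehicle. Also,

$$R\dot n=\dot a-\omega\times a,\qquad\omega_c=a\times\dot a+\sigma a.$$

The carrier and casings have total central angular momentum $I_t\,a\times\dot a+I_a\sigma a$. Its derivative is

$$I_t\,a\times\ddot a+I_a\sigma\dot a+I_a\dot\sigma a.\tag{9}$$

Apply d'Alembert's principle to four kinds of virtual displacement, which together span the nine degrees of freedom.

1. A translation gives (3a).
2. A rotation of the carrier about $a$, with the base fixed, moves no motor center. It gives (3d).
3. A rigid rotation about $p$ gives $\frac d{dt}(h+I_a\sigma a)=R(L\times n)+\kappa a$. Subtracting (3d) multiplied by $a$ gives (3b).
4. For $\delta n\perp n$, rotate the carrier by $a\times R\,\delta n$ with the base fixed. Motor $i$ moves by $R\,DX_i\,\delta n$. The thrusts do the work $\Gamma\cdot\delta n$, friction does $-\mu\dot n\cdot\delta n$, and the drag torques do none. Gravity and $\ddot p$ drop out because $\sum DX_i=0$. The product of (9) with this rotation is $(I_t\ddot a+I_a\sigma\,\dot a\times a)\cdot R\,\delta n$. This gives (3c).

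In (3b)–(3c), the coefficient of $(\dot\omega,P\ddot n)$ is the matrix of the quadratic form

$$2K_0(\omega,\dot n)=\omega\cdot RJR^T\omega+m\sum_i|\omega\times y_i+R\,DX_i\dot n|^2+I_t|\omega\times a+R\dot n|^2.$$

This form is positive definite. Therefore (3b)–(3c) determine $\dot\omega$ and $\ddot a$ uniquely and smoothly from $(x,L,\Gamma)$.

The rotational energy $K=K_0+\frac12I_a\sigma^2$ satisfies the power balance

$$\dot K=\omega\cdot R(L\times n)+\Gamma\cdot\dot n+\kappa\sigma-\mu|\omega_c-\omega|^2.\tag{10}$$

### B. Proof of Theorem 1

Differentiating (1) gives

$$\vartheta_j=\ell Pv_j,\qquad\vartheta_{j+3}=\ell P\,[\,n_3u_j-2(v_j\cdot n)e_3\,].$$

With $\alpha^\perp=e_3\times\alpha$ and $\beta^\perp=e_3\times\beta$, it follows that

$$
\begin{aligned}
L&=\ell P\,[\,\alpha+(\beta\cdot n)e_3-2n_3\beta^\perp\,],\\
\Gamma&=\ell P\,[\,\alpha^\perp+n_3\beta-2(\beta^\perp\cdot n)e_3\,].
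\end{aligned}
$$

These formulas commute with rotations about $e_3$. We may thus take $n=(s,0,c)$, with $s^2+c^2=1$. In the basis $(c,0,-s)$, $(0,1,0)$ of $n^\perp$, the components of $L/\ell$ and $\Gamma/\ell$ are

$$
\begin{aligned}
L_1&=c\alpha_1-s^2\beta_1+2c^2\beta_2, & L_2&=\alpha_2-2c\beta_1,\\
\Gamma_1&=-c\alpha_2+c^2\beta_1-2s^2\beta_2, & \Gamma_2&=\alpha_1+c\beta_2.
\end{aligned}\tag{11}
$$

Two row operations eliminate $\alpha$:

$$\begin{pmatrix}L_1-c\Gamma_2\\ \Gamma_1+cL_2\end{pmatrix}=\begin{pmatrix}-s^2&c^2\\-c^2&-2s^2\end{pmatrix}\begin{pmatrix}\beta_1\\ \beta_2\end{pmatrix}.\tag{12}$$

The coefficient of $\alpha$ in $(\Gamma_2,L_2)$ is the identity. So the determinant of (11) has absolute value

$$\Delta=c^4+2s^4=3\big(c^2-\tfrac23\big)^2+\tfrac23\ \ge\ \tfrac23.$$

The map $f\mapsto(F,\kappa/k,\alpha,\beta)$ has orthogonal rows, two of length $\sqrt6$ and four of length $\sqrt{3/2}$. Its determinant has absolute value $27/2$. Hence $|\det A|=\frac{27}2k\ell^4\Delta$. ∎

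### C. Proof of Proposition 1

*Statement 1.* At rest, (3a) and $F\ge0$ give $F=Mg$ and $a=e_3$. Equation (3b) gives $\sigma=0$ and $L=0$. Equations (3c) and (3d) give $\Gamma=0$ and $\kappa=0$. By Theorem 1, $\alpha=\beta=0$, so (4) gives $f_i=Mg/6$. These values solve (3) for every pose.

*Statement 2.* All thrusts have direction $a$, so $|\sum f_ia|=\sum f_i$.

*Statement 3.* Add $F_e$ and $\tau_e$ to the right sides of (3a) and (3b). With $p,R,a,\sigma$ constant, the equations hold when

$$Fa=b,\qquad\kappa=\mu\sigma=-a\cdot\tau_e,\qquad R(L\times n)=-\tau_e+(a\cdot\tau_e)a,\qquad\Gamma=0.$$

Thus $|L|=|a\times\tau_e|$. Solving (11)–(12) gives

$$\beta=\frac1\Delta\begin{pmatrix}-2s^2&-c^3\\ c^2&-s^2c\end{pmatrix}\begin{pmatrix}L_1\\L_2\end{pmatrix},\qquad\alpha=(-c\beta_2,\ L_2+2c\beta_1).$$

The squares of the four matrix entries sum to at most $5s^4+2c^4\le\frac52\Delta$. Since $\Delta\ge\frac23$, we get $|\beta|\le2|L|/\ell$, and then $|\alpha|\le5|L|/\ell$. By (4),

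$$6f_i\ge|b|-|\kappa|/k-20|L|/\ell>0.\qquad∎$$

### D. Proof of Theorem 2

*Statement 1.* By Appendix A and Theorem 1, $\dot\omega$ and $\ddot a$ are smooth functions of $(x,\alpha,\beta)$. Equation (3a) gives

$$b=Fa,\qquad\dot b=\dot Fa+F\dot a,\qquad\ddot b=\ddot Fa+2\dot F\dot a+F\ddot a.$$

So $\Phi$ is a smooth function of $\bar x$ alone, and it maps $\{F>0\}$ into $\{b\ne0\}$.

We construct its inverse. Given $z$ with $b\neq0$, the relations $F=|b|$ and $a=b/|b|$ determine $F$, $a$ and their first two derivatives. Together with $(R,\omega,\dot\omega)$, these determine $n$, $y_i$ and their first two derivatives, and hence $\dot h$. The component of (3b) along $a$ is equivalent to

$$\sigma=a\cdot\omega+\frac{a\cdot\dot h}{\mu}.\tag{13}$$

The perpendicular component of (3b) then determines $L$, and (3c) determines $\Gamma$. Theorem 1 determines $(\alpha,\beta)$. Every step is smooth on all of $\{b\ne0\}$.

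If $z=\Phi(\bar x)$, this construction returns $\bar x$. For an arbitrary $z$, the constructed state satisfies (3b)–(3c) with the accelerations $\dot\omega,\ddot a$ read from $z$. Those equations determine the accelerations uniquely, so $\Phi$ sends the constructed state to $z$. The two maps are therefore inverse to each other.

*Statement 2.* The extended system is affine in $w$. Its input vector fields are $\partial/\partial\ddot F$, the two fields $\partial/\partial\alpha_r$, the two fields $\partial/\partial\beta_r$, and $I_a^{-1}\partial/\partial\sigma$. These six fields are independent, and so are their images under the diffeomorphism $\Phi$.

The derivatives of $p,\dots,p^{(3)},R,\omega$ are functions of $z$ and do not involve $w$. The six images therefore have components only along $(p^{(4)},\dot\omega)$. These components are the columns of $D$, so $D$ is invertible. Since $z$ determines $\bar x$, no zero dynamics remain.

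*Statement 3.* A pose trajectory determines $z$ and $v$. These determine $\bar x=\Phi^{-1}(z)$ and $w=D^{-1}(v-E)$, which solve the extended system by Statement 2. Equation (4) gives the thrusts. Neither the inverse construction for $(F,\alpha,\beta,\sigma)$ nor (3d) involves $p$ or $\dot p$, so the thrusts have the form (6). ∎

### E. Proof of Proposition 2

*Statements 1 and 2.* The Gibbs vector satisfies

$$\dot\gamma=\tfrac12\,(I+\gamma_\times+\gamma\gamma^T)\,R^T(\omega-\omega_d),$$

where $\gamma_\times y=\gamma\times y$. The matrix in parentheses has positive definite symmetric part. Hence $\gamma^{(3)}$ is affine in $\ddot\omega$ with an invertible coefficient, and (7) defines $v$ smoothly.

While $F>0$, the errors obey the exponentially stable linear system (7). The arguments of $\Psi$ depend smoothly on the errors and on the reference, and equal their reference values at zero error.

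The reference values lie in a compact subset of $\{b\ne0\}$, because $|b_d|$ is the sum of the reference thrusts. For small initial errors, uniform continuity therefore keeps $F$ away from zero and the thrusts inside the limits. The solution then exists for all time and converges exponentially.

A hover is a constant reference with thrusts $Mg/6$, and for it the feedback is time-invariant. Since $\Phi$ is a diffeomorphism, local exponential stability in $z$ gives the same in $\bar x$.

*Statement 3.* If $b$ and $R$ are constant, then $\Psi_i=|b|/6$ for all $i$. By compactness of $SO(3)\times S^2$, there is $\eta>0$ such that the thrusts (6) lie inside the limits whenever

$$\big||b|-Mg\big|,\ |\dot b|,\ |\ddot b|,\ |b^{(3)}|,\ |\omega|,\ |\dot\omega|,\ |\ddot\omega|\ <\ \eta.\tag{14}$$

Let $\chi$ be a smooth function on $[0,1]$, equal to 1 near 0 and to 0 near 1. We steer in four phases, restarting the clock in each.

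*Phase 1: damp the rotation.* Put $\tau=-\rho\,\omega_c$ with $\rho>0$. Use Theorem 1 to impose

$$F=Mg,\qquad\kappa=a\cdot\tau,\qquad R(L\times n)=\tau-(a\cdot\tau)a,\qquad\Gamma=(R^T\tau)\times n.$$

Since $\omega_c=\omega-(a\cdot\omega)a+R(n\times\dot n)+\sigma a$, equation (10) becomes

$$\dot K=-\rho|\omega_c|^2-\mu|\omega_c-\omega|^2.$$

The energy $K$ is bounded above and below by positive multiples of $|\omega|^2+|\omega_c|^2$. So $K$ decays exponentially, and $|\omega_c|$ has a bound independent of $\rho$. For small $\rho$, the thrusts stay inside the limits.

The quantities $\omega,\dot a,\sigma,\alpha,\beta$ tend to zero. Hence $\dot b,\ddot b,\dot\omega$ do too, while $|b|=Mg$.

*Phase 2: stop the rotation.* Let the subscript 0 denote values at the end of Phase 1. For $t\in[0,1]$, prescribe

$$b(t)=b_0+\chi(t)\big(t\dot b_0+\tfrac12t^2\ddot b_0\big),\qquad R(t)=\exp\!\Big(\chi(t)\big(t\omega_0+\tfrac12t^2\dot\omega_0\big)_\times\Big)R_0,$$

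and obtain $p$ by integration. This trajectory has the correct initial value of $z$. It satisfies (14) if Phase 1 is long enough, and it ends with $b$ and $R$ constant.

*Phase 3: reorient.* Move $b$ to $Mge_3$ on the sphere $|b|=Mg$, and move $R$ to the target attitude. Use smooth paths that are constant near their ends. Traversed slowly enough, they satisfy (14).

*Phase 4: stop the translation.* The vehicle now has some position $p_1$ and constant velocity $\dot p_1$. For $t\in[0,T]$, prescribe

$$p(t)=p_d+\chi(t/T)\,(p_1-p_d+t\dot p_1).$$

Its derivatives of orders two to five are $O(1/T)$, so (14) holds for large $T$.

By Theorem 2, Phases 2–4 define a trajectory of (3) that continues Phase 1. It ends at the target hover. ∎

### F. Proof of Theorem 3

We use three published facts. For background on the first two, see [15].

- Oriented plane bundles over $S^2$ are classified by their Euler number. This is the sum of the indices of the zeros of a generic section, and it equals 2 for $TS^2$.
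- For a plane bundle over a closed surface, the Stiefel–Whitney number $w_2$ counts those zeros modulo 2. The total Stiefel–Whitney class is multiplicative under direct sums. For $T\mathbb{RP}^2$ it is $1+\zeta+\zeta^2$, where $\zeta$ generates $H^1(\mathbb{RP}^2;\mathbb Z_2)$.
- Two immersions $S^2\to\mathbb R^4$ are regularly homotopic if and only if their normal Euler numbers agree [13].

*Lower bound and Statement 1.* Surjectivity of $dn$ gives $\dim\mathcal S\ge2$. Surjectivity of $A_q$ gives $N+N_s\ge4+\dim\mathcal S\ge6$.

Suppose that $N+N_s=6$. Then $\dim\mathcal S=2$ and every $A_q$ is invertible. The map $n$ is a local diffeomorphism from a compact connected surface, so it is a covering of $S^2$ and hence a diffeomorphism. Identify $\mathcal S$ with $S^2$ through $n$.

Any servo angle $\varphi_j:S^2\to S^1$ lifts to a real function, which has a maximum. There $d\varphi_j=0$, so a column of $A_q$ vanishes. Hence $N_s=0$. The first two rows of $A_q$ are independent, so $\dim W=4$.

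*Statement 2.* For $\delta\in W$, write $X_\delta=\sum\delta_iX_i$, and define $\xi_\delta$ and $\vartheta_\delta$ in the same way. The space $W$ is the kernel of the first two rows of $A$. So $A(n)$ is invertible exactly when

$$W\to T_nS^2\oplus T_nS^2,\qquad\delta\mapsto(\xi_\delta,\vartheta_\delta)\tag{15}$$

is an isomorphism.

The gradient on $S^2$ of $\delta\cdot H=n\cdot X_\delta$ is

$$(dH_n)^T\delta=\xi_\delta+\vartheta_\delta.$$

We may therefore replace $\vartheta_\delta$ by $(dH_n)^T\delta$ in (15). This yields the following criterion.

> **(C)** $A(n)$ is invertible if and only if $dH_n$ is injective and $\delta\mapsto\xi_\delta$ maps the normal plane $\nu_n=\ker(dH_n)^T\subset W$ isomorphically onto $T_nS^2$.

For a singularity-free design, $H$ is thus an immersion whose normal bundle is isomorphic to $TS^2$. Its normal Euler number is $\pm2$.

By Theorem 1 this applies to (1), so (8) and its mirror image realize the two values. Smale's theorem gives the regular homotopy.

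*Statement 3.* Suppose that $X_i=r_i+B_in$ for all $i$. Then $\vartheta_\delta(n)=PB_\delta^Tn$, with $B_\delta=\sum\delta_iB_i$. This vector field is odd in $n$, so it descends to $\mathbb{RP}^2$.

By (15), the map $\delta\mapsto\vartheta_\delta$ is a surjection from the trivial bundle $\mathbb{RP}^2\times W$ onto $T\mathbb{RP}^2$. Let $Z$ be its kernel. Then

$$w(Z)=(1+\zeta+\zeta^2)^{-1}=1+\zeta.$$

So $Z$ is nonorientable, and a generic section of $Z$ has an even number of zeros.

Pull this section back to $S^2$. Each zero gives an antipodal pair of zeros. The antipodal map reverses the orientation of both the sphere and the fibers, so the two zeros of a pair have the same index $\pm1$. The Euler number of the pulled-back bundle is therefore twice a sum of an even number of signs, and is divisible by 4.

By (15), however, $\delta\mapsto\xi_\delta$ identifies the pulled-back bundle with $TS^2$. Its Euler number is then $\pm2$, a contradiction.

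*Converse.* Let $H:S^2\to W$ be an immersion with normal Euler number $\pm2$. There is a smooth isomorphism $\iota$ from its normal bundle $\nu$ onto $TS^2$. Let $\pi_n:\mathbb R^6\to\nu_n$ be the orthogonal projection, and let $\epsilon_1,\dots,\epsilon_6$ be the standard basis of $\mathbb R^6$. Set

$$X_i(n)=\iota_n(\pi_n\epsilon_i)+H_i(n)\,n.$$

The height map of this design is $H$, and $\xi_\delta=\iota_n(\delta)$ for $\delta\in\nu_n$. By (C), the design is singularity-free. Finally, $(1,\dots,1)$ is orthogonal to $W$, which contains both $\nu_n$ and $H(n)$. Hence $\sum X_i=0$. ∎
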